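\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhod}{\rho_{\mathrm{d}}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sq}{sq}

\title{GAN Gradient Flows Are Deterministic\\ Down to H\"older Exponent $1/2$, and No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}

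\begin{document}
\maketitle

\begin{abstract}
Huang and Zhang identify the training of generative adversarial networks (GANs) with a distribution-dependent ordinary differential equation (ODE), whose solutions they define as random selections of paths. This paper asks whether a selection is ever needed, or whether each sample is determined by its starting point. The answer depends on the H\"older exponent of the data density, and the critical exponent is $1/2$. If the density is positive and $1/2$-H\"older, no two paths meet, in any dimension, although the velocity field is in general no smoother than the density. Above $1/2$, the flow is even locally bi-Lipschitz. For every exponent below $1/2$ and every dimension $d\ge3$, we construct a positive H\"older density for which the ODE has solutions but no deterministic one: at arbitrarily small times, the position of a sample records an almost fair coin toss that is almost independent of its starting point. The first result rests on an expansion of the velocity in terms of the Newtonian potential of the log-density. The second uses thin laminated layers in the density, which act as logic gates on the binary digits of a sample.
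\end{abstract}

\section{Introduction}\label{sec:intro}
A generative model produces samples by applying a function to a source of noise. In the GANs of \citet{Goodfellow14}, this function, the \emph{generator} $G$, is trained against a \emph{discriminator} $D$ until the law of $G(Z)$ resembles the data density $\rhod$ on $\R^d$. \citet{HZ23} show that the training simulates the ODE
\begin{equation}\label{ODE}
dY_t=\frac{\nabla D_t(Y_t)}{2(1-D_t(Y_t))}\,dt,\qquad D_t=\frac{\rhod}{\rhod+\rho^{Y_t}},\qquad \rho^{Y_0}=\rho_0,
\end{equation}
where $\rho^{Y_t}$ is the density of $Y_t$. It is the gradient flow of the Jensen--Shannon divergence, and they prove that $\rho^{Y_t}\to\rhod$.

Their notion of solution has an unusual feature. Since the velocity in \eqref{ODE} need not be Lipschitz, they allow for \emph{two} levels of randomness: a random starting point, and then a random choice among the paths that leave it. A generator, however, draws its noise once. If $Y_t=G_t(Z)$ and $G_0$ is injective, then $Y_t$ is a function of $Y_0$, and the second level cannot be represented. This raises a question.
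\begin{quote}
\emph{Does the second level of randomness ever occur? How regular must the data density be to rule it out?}
\end{quote}

We answer it on the H\"older scale. If $\ln\rhod$ is $\alpha$-H\"older, the velocity is $\alpha$-H\"older and in general no better, so one might expect the threshold to be $\alpha=1$. It is $\alpha=1/2$. For $\alpha\ge1/2$, \emph{every} point is the start of at most one path (Theorem~\ref{thm:unique}). For $\alpha<1/2$ and $d\ge3$, there are data for which \emph{every} solution uses the second level of randomness (Theorem~\ref{thm:random}). This happens even though the initial discriminator is as close as we like, in $C^3$, to its equilibrium value $1/2$.

\medskip\noindent
{\bf Our Methodology.} At each time, the velocity $b$ is a scalar multiple of a gradient $\nabla w$, where $w$ solves an elliptic equation with scalar coefficient $\rhod$. Let $\Delta\psi=\ln\rhod$ and $H=\nabla^2\psi$. For $\alpha\ge1/2$ we show that
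\[
b(x)-b(y)=-\big(H(x)-H(y)\big)b(y)+\text{a log-Lipschitz error}.
\]
Along a path, $H(Y_t)b(Y_t)$ is the time derivative of $\nabla\psi(Y_t)$, so the rough term can be integrated by parts. The difference $z$ of two paths then obeys, approximately, the linear equation $dz_t=-dH(Y_t)\,z_t$. The driver $H(Y_t)$ is $\alpha$-H\"older in time, and Young integration applies for $\alpha>1/2$. At $\alpha=1/2$ it loses one logarithm, which Osgood's criterion tolerates.

The counterexample comes from a quadratic effect. A density that oscillates with amplitude $\epsilon$ across oblique planes deflects the flow by an angle of order $\epsilon^2$. At wavelength $\ell$, a $C^\alpha$ bound permits $\epsilon=\ell^\alpha$, so a layer of thickness $\ell^{1-2\alpha}$ can shift samples sideways by a fixed fraction of $\ell$. For $\alpha<1/2$, infinitely many such layers fit into a short distance. We use them to copy a binary digit of the position from infinitely fine scales up to a visible one.

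The difficulty is that we cannot prescribe the velocity. We choose only $\rhod$ and $\rho_0$, and a nonlinear parabolic equation does the rest. The layers work only when crossed in a very precise direction, and coarse layers disturb that direction everywhere. We therefore run the cascade immediately after time $0$, while this disturbance is exponentially small. The initial density steers most samples along a staircase with infinitely many steps, and each step leads through one stack of layers.

\medskip\noindent
{\bf Relations to the Literature.} \citet{HZ23} assume that $\rhod$ has finite Fisher information and prove uniqueness of the time marginals. The standard route from marginals to a deterministic flow is the theory of \citet{DL89} and \citet{Ambrosio04}; see also \citet{CDL08}. It needs a full weak derivative of the velocity, which H\"older densities do not provide, and it concerns almost every starting point. Below one derivative, uniqueness of paths is known for special classes of fields. Examples are the nonvanishing, autonomous, divergence-free fields in the plane \citep[Section~5]{SVZ13} and the random H\"older fields whose uniqueness threshold is studied by \citet{CHR26}. Theorem~\ref{thm:unique} needs neither low dimension nor randomness. Its proof borrows the idea of a controlled expansion from \citet{Gubinelli04} and \citet{GIP15}, and a subdivision argument that goes back to \citet{Young36}.

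For the probability flow ODE of diffusion models, \citet{Cont26a,Cont26b} shows that a well-posed evolution of densities need not come with a regular Lagrangian flow from time $0$, and discusses singular data in particular. In Theorem~\ref{thm:random}, all densities are positive and continuous, and the exponent is optimal. The idea of creating nonuniqueness by undoing infinitely many mixing steps is due to \citet{Aizenman78} and \citet{Depauw03}, who design the velocity freely. The anisotropy of laminates is classical \citep{Milton02}. What is new here is the realization of such a cascade by a gradient flow with a fixed target, together with the matching uniqueness theorem.

\medskip\noindent
{\bf Organization of the paper.} Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:FP} gives estimates for the Fokker--Planck equation. Sections~\ref{sec:unique} and~\ref{sec:random} prove the two theorems. Three lemmas are proved in the appendices.

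\medskip\noindent
{\bf Notation.} $B_r(y)$ is an open ball and $B_r=B_r(0)$. We write $[f]_\alpha$ for the H\"older seminorm, $\|f\|_{C^\alpha}=\sup|f|+[f]_\alpha$, and $C^{\alpha/2,\alpha}$ for the parabolic H\"older space. The operators $\nabla$, $\Div$ and $\Delta$ act in space. Positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}
The following is assumed throughout.

\begin{assumption}\label{asm}
$\rhod$ and $\rho_0$ are positive probability densities on $\R^d$ and $\rho_0/\rhod$ is bounded. Moreover, $\ln\rhod\in C^\alpha_\loc(\R^d)$ with $\alpha\in(0,1)$, and $\ln\rho_0$ is locally H\"older continuous with some exponent.
\end{assumption}

In terms of $v(t,\cdot)=\rho^{Y_t}/\rhod$, we have $D_t=1/(1+v)$, and the velocity in \eqref{ODE} is
\begin{equation}\label{b}
b=-\frac{\nabla w}{v},\qquad\text{where}\quad w=\varphi(v),\quad \varphi(v)=\tfrac12\ln(1+v).
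\end{equation}
We set $b=0$ where $v=0$. No derivative of $\rhod$ appears, so the definition of \citet{HZ23} adapts as follows.

\begin{definition}\label{def:sol}
A \emph{solution} to \eqref{ODE} is a probability measure $\P$ on $C([0,\infty);\R^d)$ under which the coordinate process $Y$ has these properties:
\begin{itemize}
\item[(i)] $Y_t$ has density $\rhod v(t,\cdot)$ for all $t\ge 0$, where $v(0,\cdot)=\rho_0/\rhod$, $v$ is bounded, and $\nabla v\in L^2_\loc([0,\infty)\times\R^d)$;
\item[(ii)] almost surely, $Y_t=Y_0+\int_0^tb(s,Y_s)\,ds$ for all $t\ge0$.
\end{itemize}
It is \emph{deterministic} if each $Y_t$ is almost surely a Borel function of $Y_0$.
\end{definition}

By Fubini's theorem, (ii) is not affected by changing $b$ on a null set. Applying the chain rule to a test function of $(t,Y_t)$ and taking expectations shows that $v$ solves
\begin{equation}\label{FP}
\sigma\,\partial_tv=\Div(\sigma\nabla w),\qquad w=\varphi(v),\qquad v(0,\cdot)=v_0,
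\end{equation}
with data $(\sigma,v_0)=(\rhod,\rho_0/\rhod)$. For general data, a \emph{weak solution} is a bounded $v\ge0$ with $\nabla v\in L^2_\loc([0,\infty)\times\R^d)$ that satisfies \eqref{FP} against test functions in $C_c^\infty([0,\infty)\times\R^d)$.

\begin{proposition}\label{prop:exist}
ODE \eqref{ODE} has a solution. All solutions have the same $v$, and $b$ has a continuous version on $(0,\infty)\times\R^d$.
\end{proposition}

The proof is in Section~\ref{sec:FP}. We always use the continuous version of $b$. A \emph{path} is a continuous curve on $[0,T]$ or $[0,\infty)$ that satisfies $\dot Y_t=b(t,Y_t)$ for $t>0$.

\section{Main Results and Contributions}\label{sec:main}

\begin{theorem}\label{thm:unique}
Let $d\ge1$ and $\alpha\ge1/2$. For all $R,T>0$ there are $C,\kappa>0$ such that any two paths $X,Y:[0,T]\to B_R$ satisfy
\begin{equation}\label{biHolder}
|X_t-Y_t|\le C|X_s-Y_s|^\kappa\qquad\text{for all }s,t\in[0,T].
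\end{equation}
If $\alpha>1/2$, one can take $\kappa=1$. Consequently, \eqref{ODE} has exactly one solution. It is deterministic, $Y_t=\Phi_t(Y_0)$, and $\Phi_t$ is injective on a set of full measure.
\end{theorem}

The velocity really is as rough as the data. For $d=1$, \eqref{FP} and Lemma~\ref{lem:reg} below show that $\rhod\,\partial_yw$ is $C^1$ in space, so that $b$ is $1/\rhod$ times a $C^1$ function. Product densities give the same in any dimension.

\begin{theorem}\label{thm:random}
Let $d\ge3$, $\alpha<1/2$ and $0<\eps<1/2$. There are densities $\rhod,\rho_0$ satisfying Assumption~\ref{asm}, times $t_n\downarrow0$, and Borel sets $E_n\subset\R^d$ such that every solution to \eqref{ODE} satisfies
\begin{equation}\label{coin}
\E\,\Big|\P\big(Y_{t_n}\in E_n\,\big|\,Y_0\big)-\frac12\Big|\le\eps\qquad\text{for all }n.
\end{equation}
In particular, no solution is deterministic. Moreover, $\ln\rhod$ differs from a smooth function by at most $\eps$ in $C^\alpha(\R^d)$, and $\|\rho_0/\rhod-1\|_{C^3(\R^d)}\le\eps$.
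\end{theorem}

We do not know whether the conclusion of Theorem~\ref{thm:random} can hold when $d=2$.

\begin{remark}
The density in Theorem~\ref{thm:random} has infinite Fisher information, so it lies outside the standing assumption of \citet{HZ23}. This is unavoidable for H\"older densities. If also $\ln\rhod\in H^1_\loc$, then $\Delta w=\partial_tv-\nabla\ln\rhod\cdot\nabla w$ and \eqref{time} below give $b\in L^1_\loc([0,\infty);H^1_\loc)$. The maximal function argument of \citet{CDL08} then shows that the solution is deterministic.
\end{remark}

\begin{remark}
Up to a linear change of time, the proofs use only that $\varphi$ is smooth with $\varphi'>0$ on $[0,\infty)$. With $\varphi(v)=v$, both theorems therefore hold for $dY_t=-\nabla\ln(\rho^{Y_t}/\rhod)(Y_t)\,dt$, the probability flow ODE of Langevin dynamics.
\end{remark}

\subsection{Implication for GANs}
\citet{HZ23} observe that GAN training fits the generator to the ODE \emph{point-wise}, sample by sample, whereas a \emph{set-wise} fit of the distributions would suffice. Our theorems locate where these requirements part company, even for generators of unlimited capacity. Let the noise $Z$ have a density and let $G_0(Z)$ have density $\rho_0$. An exact set-wise fit always exists, since every law on $\R^d$ is that of a Borel function of $Z$. If $\alpha\ge1/2$, then $G_t=\Phi_t\circ G_0$ is an exact point-wise fit. For the data in Theorem~\ref{thm:random} and an injective Borel $G_0$, there is none: $Z$ is a Borel function of $G_0(Z)$, so a solution of the form $G_t(Z)$ would be deterministic.

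\section{The Nonlinear Fokker--Planck Equation}\label{sec:FP}
We need estimates for \eqref{FP} that involve no derivative of $\sigma$. Write $Q_r=(t-r^2,t]\times B_r(y)$. The first lemma is proved in Appendix~\ref{app:FP}.

\begin{lemma}\label{lem:reg}
Let $0\le v\le\beta$ be a weak solution, $0<r\le1$, $t>4r^2$, and $[\ln\sigma]_\alpha\le M$ on $B_{2r}(y)$.
\begin{itemize}
\item[(i)] After parabolic rescaling to $r=1$, the $C^{\alpha/2,\alpha}(Q_1)$ norms of $\nabla v$, $\partial_tv$ and $\nabla\partial_tv$ are at most $C\osc_{Q_2}v$, where $C=C(d,\alpha,\beta,M)$.
\item[(ii)] If $\sigma$ is constant on $B_{2r}(y)$, then $|\nabla^Nv|\le C_Nr^{-N}$ on $Q_r$ for all $N\geq 1$.
\end{itemize}
If $\ln\sigma$ and $\ln v_0$ are locally H\"older, then $v$ is positive and locally H\"older on $[0,\infty)\times\R^d$.
\end{lemma}

The next estimate uses Oleinik's method of integrating in time; see \citet[Chapter~5]{Vazquez07}.

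\begin{lemma}\label{lem:compare}
Let $v,\tilde v$ be weak solutions with values in $[0,\beta]$ and data $(\sigma,v_0)$, $(\tilde\sigma,\tilde v_0)$, where $\sigma,\tilde\sigma$ are positive and continuous. Put $z=w-\tilde w$. If $\phi$ is Lipschitz with compact support and $v_0=\tilde v_0$ where $\phi\ne0$, then
\begin{equation}\label{compare}
\int_0^T\!\!\int\sigma z^2\phi^2\le C_0T\int_0^T\!\!\int\sigma z^2|\nabla\phi|^2+C_0\,\mathcal E,
\end{equation}
where $C_0=C_0(\beta)$ and
\[
\mathcal E=\int_0^T\!\!\int|\sigma-\tilde\sigma|\Big(\phi^2+\Big|\int_0^t\nabla\tilde w\,ds\Big|\,|\nabla(z\phi^2)|\Big).
\]
The same holds on the product of a flat torus and $\R$.
\end{lemma}

\begin{proof}
Let $U=\int_0^tz\,ds$. Integrating both equations in time and subtracting gives, where $\phi\ne0$,
\[
\sigma(v-\tilde v)-\Div(\sigma\nabla U)=-(\sigma-\tilde\sigma)(\tilde v-\tilde v_0)+\Div\Big((\sigma-\tilde\sigma)\int_0^t\nabla\tilde w\,ds\Big).
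\]
Test with $z\phi^2=\phi^2\partial_tU$, and use $(v-\tilde v)z\ge cz^2$ and Young's inequality. We get
\[
c\int\sigma z^2\phi^2+\frac12\frac{d}{dt}\int\sigma|\nabla U|^2\phi^2\le\frac1T\int\sigma|\nabla U|^2\phi^2+T\int\sigma z^2|\nabla\phi|^2+Ce(t),
\]
where $e(t)$ is the inner integral in $\mathcal E$. Since $U(0)=0$, Gr\"onwall's inequality gives \eqref{compare}.
\end{proof}

Take $\phi=(e^{-\lambda|\cdot-y|}-e^{-\lambda r})^+$ with $4C_0T\lambda^2=1$. Then $|\nabla\phi|^2\le2\lambda^2(\phi^2+e^{-2\lambda r})$ on $B_r(y)$. If $v_0=\tilde v_0$ on that ball, \eqref{compare} yields
\begin{equation}\label{weighted}
\int_0^T\!\!\int_{B_r(y)}\sigma z^2e^{-2\lambda|\cdot-y|}\le CTe^{-2\lambda r}\int_{B_r(y)}\sigma+C\mathcal E.
\end{equation}

\begin{lemma}\label{lem:wellposed}
Let $\ln\sigma$ and $\ln v_0$ be locally H\"older, $v_0$ bounded, and $\sigma$ bounded or integrable. Then \eqref{FP} has a unique weak solution. It satisfies $\inf v_0\le v\le\sup v_0$ and, with $C=C(\sup v_0)$,
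\begin{equation}\label{energy}
\int_0^T\!\!\int\sigma|\nabla v|^2\phi^2\le C\int\sigma\big(\phi^2+T|\nabla\phi|^2\big),\qquad\phi\in C_c^\infty(\R^d).
\end{equation}
\end{lemma}

\begin{proof}
Approximate $\sigma$ and $v_0$, with locally uniform H\"older bounds, by smooth positive functions that are constant outside compact sets. The approximate problems have bounded classical solutions \citep[Chapter~V]{LSU68}. These obey the maximum principle, and testing with $v\phi^2$ gives \eqref{energy}. By Lemma~\ref{lem:reg}(i), a subsequence converges locally uniformly for $t>0$, and the limit is a weak solution. For uniqueness, let $r\to\infty$ in \eqref{weighted}, where $\mathcal E=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Lemmas~\ref{lem:reg} and~\ref{lem:wellposed} give the claims on $v$ and $b$. By \eqref{energy}, $\int_0^T\!\int|b|\rhod v=\int_0^T\!\int\rhod|\nabla w|<\infty$. Testing \eqref{FP} with cutoffs then shows that $\rhod v(t,\cdot)$ has mass one. We now use the superposition principle \citep[Theorem~2.5, with zero diffusion]{Trevisan16}: a weakly continuous curve of probability measures that solves the continuity equation with an integrable velocity is the curve of marginals of a law on integral curves. Applying it on consecutive unit intervals and concatenating gives a solution.
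\end{proof}

\begin{lemma}\label{lem:stable}
Let $v,\tilde v$ be as in Lemma~\ref{lem:wellposed}, with values in $[1/2,2]$, and let $\ln\sigma,\ln\tilde\sigma$ have norm at most $1$ in $C^{1/4}(B_2(y))$. Suppose that $v_0=\tilde v_0$ and $|\sigma-\tilde\sigma|\le\theta$ on $B_r(y)$, where $r\le1$. Then, for $0<t\le r^2$,
\[
|v-\tilde v|(t,y)+|b-\tilde b|(t,y)\le Ct^{-C}\big(\theta+e^{-cr/\sqrt t}\big)^c,
\]
where $c$ and $C$ depend only on $d$.
\end{lemma}

\begin{proof}
Use \eqref{weighted} with $T=t$. By \eqref{energy}, $\mathcal E\le C\theta t^{-1/2}$. Hence the integral of $z^2$ over $Q_{\sqrt t/4}$ is at most $Ct^{-1/2}(\theta+e^{-cr/\sqrt t})$. By Lemma~\ref{lem:reg}(i), $z$ and $\nabla z$ have parabolic H\"older norms at most $Ct^{-C}$ there. Interpolation bounds $|z|+|\nabla z|$ at $(t,y)$, and \eqref{b} gives the claim.
\end{proof}

\section{Uniqueness of Paths for $\alpha\ge1/2$}\label{sec:unique}
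Let $\alpha\ge1/2$ and fix $R,T>0$. Put $a=\ln\rhod$, choose $\psi\in C^{2,\alpha}(\overline{B_{R+2}})$ with $\Delta\psi=a$, and set
\[
H=\nabla^2\psi,\qquad\Lambda(r)=1+\int_{\min(r,1)}^1s^{2\alpha-2}\,ds.
\]
The function $\Lambda$ is bounded if $\alpha>1/2$, and equals $1+\ln^+(1/r)$ if $\alpha=1/2$. In both cases $r\Lambda(r)$ is nondecreasing.

\subsection{An Expansion of the Velocity}

\begin{lemma}\label{lem:expand}
Suppose that $\Div(e^a\nabla w)=e^ag$ in $B_{R+2}$, and that $\|\nabla w\|_{C^\alpha}+\|g\|_{C^\gamma}\le1$ there for some $\gamma\in(0,\alpha]$. Then, with $C$ independent of $w$ and $g$,
\[
\big|\nabla w(x)-\nabla w(y)+(H(x)-H(y))\nabla w(y)\big|\le C|x-y|\,\Lambda(|x-y|),\qquad x,y\in B_R.
\]
\end{lemma}

\begin{proof}
We may assume $r=|x-y|\le1/8$. Put $p=\nabla w(y)$, $\hat a=a-a(y)$ and $W=w+p\cdot\nabla\psi$. The quantity to be estimated is $|\nabla W(x)-\nabla W(y)|$. Since $\Delta W=\Div(\nabla w+\hat ap)$, we have
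\[
\Delta W=e^{\hat a}g-\Div F,\qquad F=(e^{\hat a}-1)(\nabla w-p)+(e^{\hat a}-1-\hat a)p.
\]
The field $F$ is quadratic in quantities that vanish at $y$. Thus $\sup|F|+s^\alpha[F]_\alpha\le Cs^{2\alpha}$ on $B_s(y)$ for $s\le2$.

Let $\chi\in C_c^\infty(B_2)$ equal $1$ on $B_1$, and put $\chi_s=\chi((\cdot-y)/s)$. The singular integral $\mathcal R=\nabla\Delta^{-1}\Div$ is bounded for the seminorm $[\cdot]_\alpha$, and the gradient of its kernel is at most $C|\cdot|^{-d-1}$. The bounded field $\nabla W+\mathcal R(\chi_1F)$ is the gradient of a function with Laplacian $e^{\hat a}g$ in $B_1(y)$. By Schauder's estimate, it is Lipschitz in $B_{1/2}(y)$, with a uniform constant.

It remains to bound the increment of $\mathcal R(\chi_1F)$ from $y$ to $x$. As $[\chi_{2r}F]_\alpha\le Cr^\alpha$, the part $\chi_{2r}F$ contributes at most $Cr^{2\alpha}\le Cr$. By the kernel bound, the part $(\chi_1-\chi_{2r})F$ contributes at most $Cr\int_{2r}^2s^{2\alpha-2}ds\le Cr\Lambda(r)$.
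\end{proof}

We apply this to \eqref{FP}, with $g=\partial_tv$. Since $v$ is H\"older up to time $0$, for some $\gamma\in(0,\alpha]$ its oscillation over cylinders of radius comparable to $\sqrt t$, centred in $B_{R+2}$, is at most $Ct^\gamma$. Lemma~\ref{lem:reg}(i) then gives, on $B_{R+2}$ and for $0<t\le T$,
\begin{equation}\label{time}
\|\nabla v(t)\|_{C^\alpha}+\|\nabla v(t)\|_\infty^2+\|\partial_tv(t)\|_{C^\gamma}\le Ct^{\gamma/2-1}.
\end{equation}
(This bound holds for every $\alpha\in(0,1)$.) Also, $v$ is bounded below on $[0,T]\times B_{R+2}$, so the factor $1/v$ in \eqref{b} adds an error of at most $C\|\nabla v\|^2_\infty|x-y|$ to the expansion. Therefore $\|b(t)\|_{C^\alpha(B_R)}\le m(t)$ and
\begin{equation}\label{controlled}
\big|b(t,x)-b(t,y)+(H(x)-H(y))b(t,y)\big|\le m(t)\,|x-y|\,\Lambda(|x-y|),\qquad x,y\in B_R,
\end{equation}
with $m(t)=Ct^{\gamma/2-1}$. As $m$ is integrable and $H$ does not depend on time, we may use $\int_0^tm$ as the time variable. For the rest of this section we thus assume $m\equiv1$, on a bounded time interval.

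\subsection{The Distance between Two Paths}

\begin{lemma}\label{lem:sew}
There are $C,\tau>0$ with the following property. Let $X,Y$ be paths in $B_R$ and $z=X-Y$. If $|z|\le r\le1$ on an interval of length at most $\tau$, then for $s<t$ in that interval,
\[
|z_t-z_s|\le Cr\big((t-s)^\alpha+\Lambda(r)(t-s)\big).
\]
\end{lemma}

\begin{proof}
Take $\tau\le1$. Write $\Lambda=\Lambda(r)$ and $A_t=H(Y_t)$, so that $[A]_\alpha\le C$. Put $N=z+\nabla\psi(X)-\nabla\psi(Y)$. By Taylor's formula, $|N-z-Az|\le Cr^{1+\alpha}$. Moreover,
\[
\dot N-A\dot z=b(X)-b(Y)+\big(H(X)-H(Y)\big)b(X),
\]
which has norm at most $r\Lambda$ by \eqref{controlled}. Integrating from $s$ to $t$ gives
\begin{equation}\label{young}
\big|z_t-z_s+(A_t-A_s)z_s+I_{s,t}\big|\le r\Lambda(t-s)+Cr^{1+\alpha},\qquad I_{s,t}=\int_s^t(A_t-A_u)\dot z_u\,du.
\end{equation}
Let $M<\infty$ be the supremum of $|I_{s,t}|/(t-s)$ over $s<t$ in the interval. We claim that
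\begin{equation}\label{increment}
|z_t-z_s|\le Cr(t-s)^\alpha+(M+r\Lambda)(t-s).
\end{equation}
For $t-s\ge r$ this follows from \eqref{young}. For $t-s\le r$ it follows from $|\dot z|\le r^\alpha$.

For $t-s\le r$ we also have $|I_{s,t}|\le Cr^{2\alpha}(t-s)\le Cr(t-s)$. For a longer interval, bisect repeatedly until the pieces have length at most $r$, using
\[
I_{s,t}-I_{s,u}-I_{u,t}=(A_t-A_u)(z_u-z_s).
\]
There are $(t-s)/l$ pieces of each length $l=2^{-j}(t-s)$. Summing over the lengths $l>r$ and using \eqref{increment}, we obtain
\[
\frac{|I_{s,t}|}{t-s}\le Cr+C\sum_l\big(rl^{2\alpha-1}+(M+r\Lambda)l^\alpha\big)\le Cr\Lambda+C\tau^\alpha M.
\]
Choose $\tau$ with $C\tau^\alpha\le1/2$. Then $M\le Cr\Lambda$, and \eqref{increment} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose that $|z|$ takes the values $r_0<r_1$ at two times, in either order. For each integer $j\ge0$ with $r_0\le2^{-j-1}$ and $2^{-j}\le r_1$, there is an interval over which $|z|$ crosses $[2^{-j-1},2^{-j}]$ without leaving it. These intervals can be chosen with disjoint interiors. By Lemma~\ref{lem:sew}, the $j$th has length at least $c/\Lambda(2^{-j})$. Hence $\sum_j1/\Lambda(2^{-j})\le C$, the sum being over these $j$. In particular $r_0>0$.

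Recall that $r_1\le2R$. If $\alpha>1/2$, the number of terms is bounded, so $r_1\le Cr_0$. If $\alpha=1/2$, the terms are comparable to $1/(1+j)$, so $\ln^+(1/r_0)\le C(1+\ln^+(1/r_1))$. This proves \eqref{biHolder}.

Under any solution, the conditional law of $Y$ given $Y_0=y$ is, for almost every $y$, concentrated on paths that start at $y$. By \eqref{biHolder} there is at most one such path, and distinct paths never meet. The remaining claims follow.
\end{proof}

\section{Necessarily Random Solutions for $\alpha<1/2$}\label{sec:random}
We may assume $1/4\le\alpha<1/2$. Until the final paragraph, $d=3$. The construction proceeds in stages $n\ge n_0$. Points of $\R^3$ are written $(x,y_1,y_2)$. At stage $n$ we put $(h,k)=(y_1,y_2)$ if $n$ is odd, and $(h,k)=(y_2,y_1)$ if $n$ is even. We call $h$ the \emph{height} and $(x,k)$ the \emph{transverse} variables. The height at stage $n+1$ is thus the variable $k$ of stage $n$.

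\subsection{Preparations}
We choose a large integer $K\ge1000$ depending on $\alpha$, and then a large $n_0$. Set
\[
\delta_n=2^{-K^n},\qquad L_n=\delta_n^{100},\qquad r_n=\delta_n^{102},\qquad\ell_n=\delta_{n+2}.
\]
Stage $n$ takes place during the time interval $[\delta_{n+1},\delta_n]$. In it, a typical sample will travel a distance $L_n$ in the direction $h$, and the digit of $x$ at scale $\ell_{n+1}$ will be copied to scale $\ell_n$.

Two conventions keep track of the errors. First, $O(A)$ denotes a quantity bounded by $\delta_{n+1}^{-C}A$, where $C$ does not depend on $K$ or $n$. As $\ell_n=\delta_{n+1}^K$, a large $K$ makes the factor $\delta_{n+1}^{-C}$ smaller than any prescribed negative power of $\ell_n$. Second, a quantity is \emph{negligible} if for every $N$ it is at most $C_{N,K}\,\delta_n^N$. Negligible quantities are smaller than $\ell_{n+1}^2$ once $n_0$ is large. They will often come from the elementary bound
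\begin{equation}\label{periodic}
\|f'\|_\infty\le p^{N-1}\|f^{(N)}\|_\infty\qquad\text{for smooth $p$-periodic }f:\R\to\R.
\end{equation}

A \emph{gate} of period $\ell$ is a map $\Gamma(x_1,x_2)=(x_1+\ell g(x_2/\ell),x_2)$. Here $(x_1,x_2)$ is $(x,k)$ or $(k,x)$, and $g:\R\to\{0,\frac14,\frac12\}$ is $1$-periodic and constant between consecutive points of $\frac14\Z$. A gate permutes the open squares of the grid of mesh $\ell/4$.

Let $\sq(u)=\operatorname{sgn}\sin(2\pi u)$, and consider the signs $\eta_1=\sq(2x_1/\ell)$ and $\eta_2=\sq(x_2/\ell)$, which are constant on these squares. Apply the gate that adds $\ell/4$ to $x_1$ where $\eta_2=-1$. Then apply the gate that adds $\ell/2$ to $x_2$ where the new $\eta_1$ is $-1$. The effect is
\begin{equation}\label{cnot}
(\eta_1,\eta_2)\mapsto(\eta_1\eta_2,\eta_2)\mapsto(\eta_1\eta_2,\eta_1).
\end{equation}
We use this pair of gates with $\ell=2^i\ell_{n+1}$ for $i=1,\dots,\log_2(\ell_n/\ell_{n+1})$, taking $(x_1,x_2)=(x,k)$ for odd $i$ and $(k,x)$ for even $i$. The last index, $K^{n+2}(K-1)$, is even. We obtain gates $\Gamma_1,\dots,\Gamma_J$, with $J\le2K^3\log_2(1/\delta_n)$, after which $\sq(x/\ell_n)$ has the value that $\sq(x/\ell_{n+1})$ had at the start.

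The next lemma realizes a gate by a layer of thickness $r_n$. In it, $e^a$ is the density, $P$ is an approximate potential, and $\Xi$ records where an approximate gradient line of $P$ entered the layer.

\begin{lemma}\label{lem:gate}
Let $\Gamma$ be a gate of period $\ell\le\ell_n$. There are smooth $a,P:\R^3\to\R$ and $\Xi:\R^3\to\R^2$ such that $a$ and $P-h$ are $\ell$-periodic in $x_1,x_2$, vanish for $h\notin(0,r_n)$, and:
\begin{itemize}
\item[(i)] $a$, $P-h$, $\nabla(P-h)$ and $\Div(e^a\nabla P)$ are $O(\ell^{1/2})$, and $\nabla a=O(\ell^{-1/2})$;
\item[(ii)] $\nabla\Xi=O(1)$ and $(\nabla P\cdot\nabla)\Xi=O(\ell^{3/2})$;
\item[(iii)] $\Xi=(x_1,x_2)$ if $h\le0$, and $\Xi=\Gamma^{-1}(x_1,x_2)$ if $h\ge r_n$ and $\dist(x_2,\frac\ell4\Z)>\delta_{n+1}\ell$.
\end{itemize}
\end{lemma}

We also need an estimate of Saint-Venant type, obtained by the energy method of \citet{Toupin65}. Both lemmas are proved in Appendix~\ref{app:random}.

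\begin{lemma}\label{lem:SV}
Let $a$ and $u$ be smooth and $\ell$-periodic in the transverse variables on $\{|h-h_*|\le S\}$, where $S\ge2\ell$ and $|a|+\ell|\nabla a|\le1$. Suppose that $\Div(e^a\nabla u)=f$, and that $e^a\partial_hu$ has mean zero on $\{h=h_*\}$. Then, on that plane,
\[
|\nabla u|\le C\ell\|f\|_\infty+Ce^{-cS/\ell}\|\nabla u\|_\infty,
\]
with absolute constants $c$ and $C$.
\end{lemma}

\subsection{The Densities}
Let $s_n=\dist(h,2\delta_n\Z)$. For each $h_0\in L_n\Z\cap[2\delta_n^2,\delta_n-2\delta_n^2]$, we call the components of $\{h_0\le s_n\le h_0+\delta_nL_n\}$ \emph{stacks}. Put $h_j=h_0+5jr_n$, and note that $5Jr_n\le\delta_nL_n$. On $\{h_{j-1}\le s_n\le h_j\}$, let $a_n$ be the function $a$ of Lemma~\ref{lem:gate} for $\Gamma_j$, with height variable $s_n-h_{j-1}-2r_n$. Set $a_n=0$ elsewhere. Then $a_n$ vanishes within distance $2r_n$ of each level $\{s_n=h_j\}$. By Lemma~\ref{lem:gate}(i), for $K$ large,
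\begin{equation}\label{an}
\|a_n\|_\infty\le\ell_n^{1/3},\qquad\|a_n\|_{C^\alpha}=O(\ell_n^{1/2-\alpha})\le\delta_{n+1}.
\end{equation}
This is the only place where $\alpha<1/2$ is used.

Let $\chi_n$ be a smooth $[0,1]$-valued function of $s_n$ that vanishes within distance $\delta_nL_n$ of the stacks and equals $1$ beyond distance $2\delta_nL_n$, with $|\partial_h^j\chi_n|\le C_j(\delta_nL_n)^{-j}$. Then
\begin{equation}\label{free}
a_n=0\quad\text{and}\quad\chi_n=1\qquad\text{where }\dist(s_n,L_n\Z)\ge3\delta_nL_n.
\end{equation}

Next, take the odd $2\delta_n$-periodic function of $h$ that equals $L_n\min\{1,2h/\delta_n^2,2(\delta_n-h)/\delta_n^2\}$ on $[0,\delta_n]$. Mollify it with an even nonnegative kernel of radius $\delta_n^2/4$ and call the result $q_n$. It is odd, concave on $[0,\delta_n]$, and equal to $L_n$ on $[\delta_n^2,\delta_n-\delta_n^2]$. Also, $\|q_n\|_{C^4}\le C\delta_n^{92}$.

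Choose $R$ and a smooth positive density $\bar\rho$ that is constant on $B_{R+4}$, with $\int_{B_R}\bar\rho\ge1-\eps/4$. Let $\chi_*\in C_c^\infty(B_{R+2};[0,1])$ equal $1$ on $B_{R+1}$, and let $\zeta\ge0$ be a nonzero smooth bump supported outside $B_{R+4}$. With $\Pi_n=\chi_*\prod_{n_0\le m<n}\chi_m$, define
\[
a_*=\sum_{n\ge n_0}\Pi_na_n,\qquad\rhod=c_1e^{a_*}\bar\rho,\qquad v_0=1+\sum_{n\ge n_0}\Pi_nq_n'+c_2\zeta,\qquad\rho_0=\rhod v_0,
\]
where $c_1,c_2$ give $\rhod$ and $\rho_0$ mass one. Since $\|\Pi_n\|_{C^3}\le\delta_n^{-1}$, the norms $\|a_*\|_{C^\alpha}$ and $\|v_0-1\|_{C^3}$ tend to $0$ as $n_0\to\infty$. This gives Assumption~\ref{asm} and the last sentence of Theorem~\ref{thm:random}. A constant factor in $\sigma$ does not affect \eqref{FP}, so we take $\sigma=e^{a_*}$ on $B_{R+4}$. From now on, Lemma~\ref{lem:reg} is used with exponent $1/4$ and absolute constants.

The \emph{good} starting points form the set
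\[
\cG=B_R\cap\bigcap_{n\ge n_0}\Big\{3\delta_n^2\le s_n\le\delta_n-3\delta_n^2,\ \ \dist(s_n,L_n\Z)\ge5\delta_nL_n\Big\}.
\]
Stage $n$ removes a periodic set of density at most $C\delta_n$, so $\int_\cG\rho_0\ge1-\eps/2$ for $n_0$ large.

To study stage $n$, we use the solution $\tilde v$ to \eqref{FP} with the \emph{model data}
\[
\tilde\sigma=\exp(a_n+\chi_na_{n+1}),\qquad\tilde v_0=1+q_n'+\sum_{m>n}\chi_n\cdots\chi_{m-1}\,q_m'.
\]
Let $\tilde w$ and $\tilde b$ be given by \eqref{b}. By uniqueness, $\tilde v$ is $\ell_n$-periodic in $x$ and $2\delta_{n+1}$-periodic in $k$.

\subsection{The Staircase}
Let $q(t,h)$ solve $\partial_tq=\frac14\partial_h^2q$ with $q(0,\cdot)=q_n$. We write $b_x,b_k,b_h$ for the components of $b$.

\begin{lemma}\label{lem:macro}
Let $y\in\cG$. On $[\delta_{n+1},\delta_n]\times B_{\delta_n^{1/4}}(y)$,
\[
|b-\tilde b|\le\ell_{n+1}^2,\qquad|b_x|+|b_k|\le L_{n+1}^2,\qquad|b_h+\partial_tq|\le CL_n^{1.8}.
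\]
\end{lemma}

\begin{proof}
For $n_0\le m<n$ we have $2\delta_n^{1/4}\le\delta_mL_m$. Hence $a_m=q_m'=0$ and $\chi_m=1$ within distance $2\delta_n^{1/4}$ of $y$. There $v_0=\tilde v_0$ and, by \eqref{an}, $|\sigma-\tilde\sigma|\le C\ell_{n+2}^{1/3}$. Lemma~\ref{lem:stable} with $r=\delta_n^{1/4}$ bounds $|b-\tilde b|$ by $O(\ell_{n+2}^{c})$ plus a negligible term. As $\ell_{n+2}=\ell_{n+1}^K$, the first estimate follows.

Let $V$ solve \eqref{FP} with data $(1,\tilde v_0)$. By Lemma~\ref{lem:stable} with $r=1$, its velocity $-\nabla\varphi(V)/V$ differs from $\tilde b$ by $O(\ell_n^c)$ plus a negligible term, hence by at most $L_{n+1}^3$. The function $V$ does not depend on $x$ and is $2\delta_{n+1}$-periodic in $k$. For $t\ge\delta_{n+1}$, Lemma~\ref{lem:reg}(ii) and \eqref{periodic} give $|\partial_kV|\le C_N\delta_{n+1}^{N/2-1}$ for all $N$. This proves the second estimate.

Finally, $\|\tilde v_0-1\|_{C^3}\le L_n^{0.9}$ and $\|\tilde v_0-1-q_n'\|_{C^3}\le L_{n+1}^{0.9}$. As $\varphi'(1)=1/4$,
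\[
\partial_tV-\tfrac14\Delta V=\big(\varphi'(V)-\varphi'(1)\big)\Delta V+\varphi''(V)|\nabla V|^2.
\]
The right side is quadratic in $V-1$. Schauder's estimate for the heat equation and the contraction principle therefore give $\|V(t)-1\|_{C^2}\le CL_n^{0.9}$ for $t\le1$. The right side is then at most $CL_n^{1.8}$, and Duhamel's formula yields $|\partial_hV-\partial_h^2q|\le CL_n^{1.8}$. The third estimate follows.
\end{proof}

\begin{lemma}\label{lem:stair}
Let $Y$ be a path on $[0,\infty)$ with $Y_0\in\cG$. On $[\delta_{n+1},\delta_n]$, the estimates of Lemma~\ref{lem:macro} hold at $(t,Y_t)$, and:
\begin{itemize}
\item[(i)] up to an error $CL_n^{1.8}$, $s_n(Y_t)-s_n(Y_0)$ is a nondecreasing function that goes from $0$ to $L_n$;
\item[(ii)] $\dist(s_{n+1}(Y_t),L_{n+1}\Z)\ge4\delta_{n+1}L_{n+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:reg} gives $|b|\le Ct^{-1/2}$ on $(0,1]\times B_{R+1}$, so $|Y_t-Y_0|\le C\sqrt t\le\delta_n^{1/4}$ for $t\le\delta_n$. Thus Lemma~\ref{lem:macro} applies at every stage. It gives $|\dot Y_t|\le CL_n^{0.9}$ and $|Y_t-Y_0|\le CL_n^{0.9}$ for all $t\le\delta_n$, and likewise with $n+1$ in place of $n$. Since $|\partial_tq|+|\partial_h\partial_tq|\le L_n^{0.9}$, we may freeze the height in $\partial_tq$ at $\bar h=h(Y_0)$. We get
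\[
\big|h(Y_t)-\bar h-q(0,\bar h)+q(t,\bar h)\big|\le CL_n^{1.8},\qquad t\le\delta_n.
\]
By periodicity and oddness, we may assume $\bar h\in[0,\delta_n]$, so that $q(0,\bar h)=L_n$. The function $\partial_h^2q$ vanishes at $h=0$ and $h=\delta_n$, and is initially nonpositive in between. By the maximum principle, $q(\cdot,\bar h)$ is nonincreasing. Also, $|q(\delta_{n+1},\bar h)-L_n|\le\delta_{n+1}$, and $|q(\delta_n,\bar h)|\le Ce^{-c/\delta_n}$ because $q$ has mean zero and period $2\delta_n$. This proves (i).

By (i) at stage $n+1$, the variable $s_{n+1}$ has advanced by $L_{n+1}$ at time $\delta_{n+1}$, up to $CL_{n+1}^{1.8}$. During stage $n$ it moves by at most $L_{n+1}^2$, by the bound on $b_k$. As $Y_0\in\cG$, (ii) follows.
\end{proof}

A good sample therefore crosses exactly one stack of stage $n$, while moving parallel to the stacks of stage $n+1$.

\subsection{Passage through a Stack}
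Fix a stack of stage $n$. After a translation and possibly a reflection of $h$, we have $s_n=h$ near it. Let $\ell,a,P,\Xi$ be the objects of Lemma~\ref{lem:gate} for its $j$th gate, shifted to their position in the stack. Note that $\tilde\sigma=e^a$ and $\tilde v_0=1$ for $h_{j-1}-2r_n\le h\le h_j+2r_n$.

\begin{lemma}\label{lem:align}
For $t\in[\delta_{n+1},\delta_n]$:
\begin{itemize}
\item[(i)] $\tilde b_x$ and $\tilde b_k$ are negligible where $|h-h_i|\le r_n$, for $0\le i\le J$;
\item[(ii)] $(\tilde b\cdot\nabla)\Xi=O(\ell^{3/2})$ on $\Sigma=\{h_{j-1}-r_n/2\le h\le h_j+r_n/2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1: between the gates.} Let $|h-h_i|\le r_n$. Within distance $r_n\ge\delta_{n+1}^{1/4}$ of such a point, $\tilde\sigma=\tilde v_0=1$. Both transverse variables have period $2\delta_{n+1}$. For $t\ge\delta_{n+1}$, Lemma~\ref{lem:reg}(ii) and \eqref{periodic} bound the transverse gradient of $\tilde v$ by $C_N\delta_{n+1}^{N/2-1}$, which proves (i). For $t\le\delta_{n+1}$, compare $\tilde v$ with the constant solution $1$ by Lemma~\ref{lem:stable}. This gives $|\tilde v-1|\le Ct^{-C}\exp(-ct^{-1/4})$. So at these heights, the transverse oscillation of $\tilde w$ is negligible for all $t\le\delta_n$.

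{\bf Step 2: approximate $\ell$-periodicity.} Translate $\tilde v$ by a transverse vector in $\ell\Z^2$. The translate solves \eqref{FP} with data that agree with those of $\tilde v$ for $h_{j-1}-2r_n\le h\le h_j+2r_n$. Apply Lemma~\ref{lem:compare} to this pair on $(\R/2\delta_{n+1}\Z)^2\times\R$, with $T=\delta_n$. Take $\phi=\phi(h)$ equal to $1$ within distance $3r_n/4$ of $[h_{j-1},h_j]$ and to $0$ beyond distance $r_n$, with $|\phi'|\le4/r_n$. Then $\mathcal E=0$, and the right side of \eqref{compare} is negligible by Step~1.

By Lemma~\ref{lem:reg}(i), $\nabla\tilde w$ has parabolic H\"older norm $O(1)$ for $t\ge\delta_{n+1}/2$. By interpolation, $\nabla\tilde w$ and its translate differ negligibly on $[\delta_{n+1},\delta_n]\times\Sigma$. Let $\bar w$ and $\bar g$ be the averages of $\tilde w$ and $\partial_t\tilde v$ over the finitely many distinct translates. They are $\ell$-periodic, $\nabla(\tilde w-\bar w)$ is negligible on $\Sigma$, and within distance $r_n$ of $\Sigma$,
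\[
\Div(e^a\nabla\bar w)=e^a\bar g,\qquad|\nabla\bar w|+|\bar g|+|\nabla\bar g|=O(1).
\]

{\bf Step 3: alignment with $\nabla P$.} Fix $t$ and a plane $\{h=h_*\}\subset\Sigma$. Let $g_*$ be a value of $\bar g$ on this plane, and put
\[
u=\bar w-\lambda P-\tfrac12g_*(P-h_*)^2.
\]
Since $e^a\partial_hP\ge1/2$, we can choose the constant $\lambda=O(1)$ so that $e^a\partial_hu$ has mean zero on the plane. For $|h-h_*|\le\ell^{1/2}$, we have $\bar g-g_*=O(\ell^{1/2})$, and Lemma~\ref{lem:gate}(i) gives
\[
\Div(e^a\nabla u)=e^a\big(\bar g-g_*|\nabla P|^2\big)-\big(\lambda+g_*(P-h_*)\big)\Div(e^a\nabla P)=O(\ell^{1/2}).
\]
Lemma~\ref{lem:SV} with $S=\ell^{1/2}$ yields $\nabla u=O(\ell^{3/2})$ on the plane. Thus at each point of $\Sigma$, the vector $\nabla\tilde w$ is an $O(1)$ multiple of $\nabla P$, up to $O(\ell^{3/2})$. Now (ii) follows from Lemma~\ref{lem:gate}(ii).
\end{proof}

\begin{proposition}\label{prop:digit}
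Let $\xi_n=\sq\big(x(Y_{\delta_n})/\ell_n\big)$. Every solution to \eqref{ODE} satisfies
\[
\P(Y_0\in\cG,\ \xi_n\ne\xi_{n+1})\le\delta_n,\qquad n\ge n_0.
\]
\end{proposition}

\begin{proof}
Let $Y$ be a path with $Y_0\in\cG$, and consider the stack that it crosses at stage $n$. Let $\tau_j$ be the first time it reaches height $h_j$, and let $p_j$ be its transverse position at that time. By Lemma~\ref{lem:stair}(i) and $|\dot Y|\le1$,
\[
\delta_{n+1}<\tau_0<\dots<\tau_J<\delta_n-r_n.
\]
The height never falls back by more than $CL_n^{1.8}<r_n/2$. So the path stays in $\Sigma$ during $[\tau_{j-1},\tau_j]$, and Lemmas~\ref{lem:macro} and~\ref{lem:align}(ii) give
\begin{equation}\label{pass}
|\Xi(Y_{\tau_j})-\Xi(Y_{\tau_{j-1}})|=O(\ell^{3/2})\le\delta_{n+1}\ell,
\end{equation}
where $\ell$ and $\Xi$ belong to $\Gamma_j$.

Next let $t\in[\delta_{n+1},\tau_0]\cup[\tau_J,\delta_n]$. By Lemma~\ref{lem:stair} and \eqref{free}, $\tilde\sigma=1$ within distance $\delta_{n+1}L_{n+1}$ of $Y_t$. As $\tilde v$ is $\ell_n$-periodic in $x$, Lemma~\ref{lem:reg}(ii) and \eqref{periodic} give $|\tilde b_x(t,Y_t)|\le C_N\ell_n^{N-1}\delta_{n+1}^{-101N}$, which is negligible. Hence
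\begin{equation}\label{flight}
|x(Y_{\tau_0})-x(Y_{\delta_{n+1}})|+|x(Y_{\delta_n})-x(Y_{\tau_J})|\le\ell_{n+1}^2.
\end{equation}

Call the path \emph{clean} if, for each $j$, both coordinates of $p_{j-1}$ and of $p_j$ are at distance more than $2\delta_{n+1}\ell$ from $\frac\ell4\Z$, where $\ell$ is the period of $\Gamma_j$. For a clean path, \eqref{pass} and Lemma~\ref{lem:gate}(iii) show that $p_{j-1}$ and $\Gamma_j^{-1}(p_j)$ lie in the same grid square. The signs therefore change exactly as in \eqref{cnot}. Together with \eqref{flight}, this gives $\xi_n=\xi_{n+1}$.

It remains to bound the probability of not being clean. Let $\mathcal B$ be the set of points of $B_{R+1}$ at which $x$ or $k$ is within $3\delta_{n+1}\ell$ of $\frac\ell4\Z$, for one of the periods $\ell$ of stage $n$. As $v\le2$, we have $\P(Y_t\in\mathcal B)\le CJ\delta_{n+1}$ for all $t$. During $[\tau_i,\tau_i+r_n]$, the path is within distance $r_n$ of height $h_i$, and its transverse speed is at most $2\ell_{n+1}^2$ by Lemmas~\ref{lem:macro} and~\ref{lem:align}(i). So a path from $\cG$ that is not clean spends a time at least $r_n$ in $\mathcal B$ before time $1$. By Fubini's theorem and Markov's inequality, this has probability at most $CJ\delta_{n+1}/r_n\le\delta_n$.
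\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a solution. By Proposition~\ref{prop:digit}, all the $\xi_n$, $n\ge n_0$, coincide with probability at least $1-\eps$. Let $f$ be continuous with compact support and $|f|\le1$. As $m\to\infty$,
\[
\E[\xi_mf(Y_{\delta_m})]=\int\sq(x/\ell_m)\,f\,\rhod\,v(\delta_m,\cdot)\to0,
\]
because $v(\delta_m,\cdot)\to v_0$ locally uniformly and $\sq$ is periodic with mean zero. Also, $f(Y_{\delta_m})\to f(Y_0)$. Hence $|\E[\xi_nf(Y_0)]|\le2\eps$ for each $n$. Taking the supremum over $f$ gives $\E|\E[\xi_n\mid Y_0]|\le2\eps$. This is \eqref{coin}, with $t_n=\delta_n$ and $E_n=\{\sq(x/\ell_n)=1\}$. For a deterministic solution, the left side of \eqref{coin} would equal $1/2$.

For $d>3$, multiply both densities by a Gaussian density in the remaining variables. By uniqueness, $v$ does not depend on these variables, so the first three coordinates of any solution solve the three-dimensional problem. Proposition~\ref{prop:digit} applies to them, and the preceding paragraph holds for functions $f$ on $\R^d$.
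\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:FP}}\label{app:FP}
We use two classical facts about uniformly parabolic equations in divergence form.
\begin{itemize}
\item[(a)] Bounded weak solutions of $\partial_tu=\Div(A\nabla u)$ with bounded measurable $A$ satisfy local H\"older estimates, and do so up to time $0$ where the initial value is H\"older \citep[Theorem~III.10.1]{LSU68}. Nonnegative solutions satisfy Harnack's inequality \citep{Moser64}.
\item[(b)] If $A,F\in C^{\alpha/2,\alpha}$ and $\partial_tu=\Div(A\nabla u+Fu)$, then on smaller cylinders $\nabla u\in C^{\alpha/2,\alpha}$ and $u$ is $\frac{1+\alpha}2$-H\"older in time, with norms at most $C\sup|u|$ \citep[Chapters~IV and~VI]{Lieberman96}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We first remove the weight by a change of variables, as in \citet{DM90}. By scaling, covering and multiplying $\sigma$ by a constant, we may assume that $r=1$, $y=0$ and $\|\sigma-1\|_{C^\alpha(B_2)}$ is small. Consider $\psi\mapsto\det(I+\nabla^2\psi)$ on the functions in $C^{2,\alpha}(\overline{B_2})$ with zero boundary values. Its derivative at $0$ is $\Delta$, an isomorphism onto $C^\alpha(\overline{B_2})$. The inverse function theorem gives a $C^{1,\alpha}$ change of variables $\Psi=\mathrm{id}+\nabla\psi$, close to the identity, with $\det\nabla\Psi=\sigma$. In the new variables,
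\[
\partial_tv=\Div\big(\varphi'(v)A\nabla v\big),\qquad A=(\nabla\Psi\nabla\Psi^\top)\circ\Psi^{-1}\in C^\alpha.
\]
Fact (a) gives the H\"older continuity of $v$. Continuity at time $0$ and Harnack's inequality give its positivity. This proves the last assertion of the lemma.

Write $\omega=\osc_{Q_2}v$. Apply (b) to $v$ minus a constant, first with the exponent supplied by (a) and then with $\alpha$. This bounds $\nabla v$ in $C^{\alpha/2,\alpha}$, and the $\frac{1+\alpha}2$-H\"older seminorm of $v$ in time, by $C\omega$.

Since $A$ does not depend on time, $u=\tau^{-\nu}(v(t)-v(t-\tau))$ solves
\[
\partial_tu=\Div\big(A\nabla(\mu u)\big),\qquad\mu=\int_0^1\varphi'\big(sv(t)+(1-s)v(t-\tau)\big)\,ds.
\]
Both $\mu$ and $\nabla\mu$ are bounded in $C^{\alpha/2,\alpha}$, so (b) applies uniformly in $\tau$. With $\nu=\frac{1+\alpha}2$, it bounds the second differences of $v$ in time by $C\omega\tau^{1+\alpha}$. Summing over dyadic $\tau$ gives $|\partial_tv|\le C\omega$. Taking $\nu=1$ and $\tau\to0$, and undoing the change of variables, we obtain (i).

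If $\sigma$ is constant, the equation is $\partial_tv=\Delta\varphi(v)$. Repeated application of (b) to spatial difference quotients, followed by the usual Schauder bootstrap, gives (ii).
\end{proof}

\section{Proofs for Section~\ref{sec:random}}\label{app:random}

\subsection{Proof of Lemma~\ref{lem:gate}}
Multiply all lengths by $2\pi/\ell$. The period becomes $2\pi$ and the thickness becomes $\epsilon^{-2}$, where $\epsilon=(\ell/2\pi r_n)^{1/2}=O(\ell^{1/2})$. Let $\mu(x_2)$ be a mollification of $\sqrt{g(x_2/2\pi)}$ with a kernel of radius $\delta_{n+1}$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=2\pi$. Primes denote derivatives in $x_2$. Put
\[
m=\epsilon\,\mu(x_2)\,\chi(\epsilon^2h),\qquad M=2m-m'',\qquad\theta=h-x_1.
\]
The function $m$ and its $x_2$-derivatives of any fixed order are $O(\epsilon)$, and their $h$-derivatives are $O(\epsilon^3)$. Define
\[
P=h+m\cos\theta,\qquad a=M\sin\theta+\big(Mm-\tfrac12M'm'\big)\sin^2\theta.
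\]
Write $\mathcal D=\nabla P\cdot\nabla$, and let $\simeq$ denote equality up to $O(\epsilon^3)$. Then
\[
\mathcal Dx_1=m\sin\theta,\qquad\mathcal Dx_2=m'\cos\theta,\qquad\mathcal D\theta\simeq1-2m\sin\theta,\qquad\Delta P\simeq-M\cos\theta.
\]
It follows that
\begin{align*}
\mathcal D(M\sin\theta)&\simeq M\cos\theta+(M'm'-2Mm)\sin\theta\cos\theta,\\
\mathcal D(x_2-m'\sin\theta)&\simeq Mm'\sin\theta\cos\theta,\\
\mathcal D(x_1+m\cos\theta)&\simeq\big(m^2+\tfrac12m'^2\big)-\big(m^2-\tfrac12m'^2\big)\cos2\theta.
\end{align*}
On a term whose coefficient is quadratic in $m$ and its derivatives, $\mathcal D$ acts as $\partial_\theta$, up to $O(\epsilon^3)$. The first line thus gives $\mathcal Da\simeq M\cos\theta$, so that $\Div(e^a\nabla P)=e^a(\Delta P+\mathcal Da)\simeq0$.

Let $S(x_2,h)=\int_{-\infty}^h(m^2+\frac12m'^2)(x_2,s)\,ds$, whose gradient is $O(1)$. Define
\begin{align*}
\Xi_2&=x_2-m'\sin\theta-\tfrac12Mm'\sin^2\theta,\\
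\Xi_1&=x_1+m\cos\theta+\tfrac12\big(m^2-\tfrac12m'^2\big)\sin2\theta-S(\Xi_2,h).
\end{align*}
The second line above gives $\mathcal D\Xi_2\simeq0$. Since $\Xi_2-x_2$ and $\mathcal Dh-1$ are $O(\epsilon)$, we get $\mathcal D[S(\Xi_2,h)]\simeq m^2+\frac12m'^2$. The third line then gives $\mathcal D\Xi_1\simeq0$. Clearly $\nabla\Xi=O(1)$.

For $h\le0$ we have $\Xi=(x_1,x_2)$. For $h\ge\epsilon^{-2}$ we have $\Xi=(x_1-2\pi(\mu^2+\frac12\mu'^2),x_2)$, and $\mu^2+\frac12\mu'^2=g(x_2/2\pi)$ at distance more than $\delta_{n+1}$ from $\frac\pi2\Z$. Returning to the original lengths, and multiplying $P$ and $\Xi$ by $\ell/2\pi$, gives (i)--(iii). \qed

\subsection{Proof of Lemma~\ref{lem:SV}}
By scaling, take $\ell=1$ and $h_*=0$, and work on $(\R/\Z)^2\times[-S,S]$. Let $\bar u(h)$ and $F(h)$ be the transverse means of $u$ and $e^a\partial_hu$. Since $F(0)=0$, the equation gives $|F(h)|\le|h|\,\|f\|_\infty$. Put $E(s)=\int_{|h|<s}e^a|\nabla u|^2$. Splitting $u=\bar u+(u-\bar u)$ and integrating by parts,
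\[
E(s)=\int_{-s}^sF\,\partial_h\bar u\,dh+\Big[\int e^a(u-\bar u)\,\partial_hu\Big]_{h=-s}^{h=s}-\int_{|h|<s}f\,(u-\bar u).
\]
Poincar\'e's inequality on each cross-section gives $E\le CE'+C\|f\|_\infty(1+s)^{3/2}E^{1/2}$. Hence $E\le C_1E'+C_1\|f\|_\infty^2(1+s)^3$. Multiplying by $e^{-s/C_1}$ and integrating over $[1,S]$, we obtain
\[
E(1)\le Ce^{-S/C_1}E(S)+C\|f\|_\infty^2\le Ce^{-cS}\|\nabla u\|_\infty^2+C\|f\|_\infty^2.
\]
The interior gradient estimate for elliptic equations with Lipschitz coefficients bounds $|\nabla u|$ on $\{h=0\}$ by $C(E(1)^{1/2}+\|f\|_\infty)$, which completes the proof. \qed

\end{document}
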